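# Optimal auctions for bidders with constant absolute risk-loving utility who can walk away

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the revenue-maximizing way to sell one object when the seller never pays the bidders and each bidder may stop paying at any time. Bidders have independent private values $v_i$ and utility $u(w)=(e^{aw}-1)/a$, with $a>0$ known. Revenue is bounded exactly when every $\mathbb E e^{av_i}$ is finite. In that case an explicit concave program gives the optimum over all dynamic mechanisms, with no symmetry or regularity assumption. The optimum is attained by a pay-to-bid auction with continuous payments, in which a bidder's odds worsen as she spends and she faces a single elimination draw. Small fixed bid fees approach this revenue. When values are positive and have finite support, the object goes to the highest of certain virtual values and no two served types are pooled. If there are also at least two identically distributed bidders, losers must pay, unless selling only to the top type is optimal. Finally, when the highest value is at least $\underline v$, a prior-free auction earns all but a fraction $(a\underline v+3)e^{-a\underline v}$ of the complete-information revenue. This loss is asymptotically the smallest possible as $a\underline v\to\infty$.

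**Keywords:** Pay-to-bid auctions, risk-loving bidders, optimal auctions, dynamic participation.

**JEL Classification:** C73, D44, D81, D82

## 1 Introduction

In a pay-to-bid auction, a participant buys chances to win an object, one small fee at a time. Fees are not returned, and she is free to leave after any of them. Such auctions can collect more than the object is worth, and a taste for risk is one explanation [8, 9, 14]. In Kakhbod's model [8, 9], bidders with exponential utility $u$ share a known value $v$. With fee $c$, re-entry and no sale price, the seller earns $c\,u(v)/u(c)>v$.

That result evaluates one format under complete information. We ask which mechanism the seller should use, and how much she can earn, when values are private.

### 1.1 Risk-loving bidders and the right to leave

If bidders can commit to large random payments, revenue is unbounded [7]. Pay-to-bid auctions do not rely on such commitment: money flows only to the seller, and nobody can be made to keep paying. We impose these two properties and otherwise allow any mechanism.

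The resulting problem is dynamic. A risk lover's information rent is cheaply delivered as a small chance of an early win. But a bidder with a low value can claim a high one, take the early chances, and leave. The seller must deter every combination of a false report and an exit time.

### 1.2 Contribution of the paper

Throughout, bidders have independent values and a common, known coefficient of absolute risk love.

- **The optimal auction.** Every equilibrium of every mechanism is weakly dominated in revenue, type by type, by an explicit *two-phase pay-to-bid auction* (Theorem 1). Under a finite exponential moment, the best such auction solves a concave program (Theorem 2). For one bidder, the payment rule is Myerson's formula with a geometric mean inserted (Corollary 1).
- **Fixed fees.** Small fixed fees approach the optimum. With a common known value, the auction of [8, 9] is optimal among all mechanisms with the same fee (Theorem 3).
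- **Structure.** For finite supports of positive values, we derive the virtual values, rule out pooling of served types, and give conditions under which losers must pay (Theorem 4).
- **The cost of private information.** When the highest value is large relative to $1/a$, a seller with no prior earns nearly as much as one who knows all values. We determine the loss to first order (Theorem 5).

### 1.3 Organization of the paper

Section 2 gives the model and Section 3 reviews earlier work. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model

A risk-neutral seller has one object, which is worthless to her. Bidders $i=1,\dots,n$ have independent private values $v_i\ge0$ with distributions $F_i$. We measure money in units of $1/a$, so that
$$u(w)=e^w-1 .$$
Bidder $i$'s outcome is her total payment $T_i\in[0,\infty]$ and an indicator $W_i$ of winning, with $\sum_iW_i\le1$. Her payoff is $u(v_iW_i-T_i)$. Nobody discounts.

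The seller commits to a *mechanism*. This is any game producing such outcomes. It may have any number of rounds, private messages, hidden randomization, and lump-sum or continuous payments. We impose one restriction.

**Assumption 1 (Voluntary payments).** Money flows only from bidders to the seller. For each strategy of a bidder and each $\tau\ge0$, she has a *stop-loss* version of that strategy. It gives her the same outcome whenever the original would have cost at most $\tau$, and otherwise it costs at most $\tau$.

The second condition holds if a bidder can refuse any payment request and leave. We use Bayes–Nash equilibrium, requiring best responses from a set of types of probability one. Let $\mathrm{OPT}$ be the supremum of $\mathbb E\sum_iT_i$ over all mechanisms and their equilibria.

## 3 Related work

Equilibria of particular pay-to-bid formats are studied in [2, 3, 6, 8, 9, 14]. We take the preferences from [8, 9] and optimize over formats.

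Myerson [12] solved the risk-neutral design problem, and we use his envelope argument after a change of variables. Maskin and Riley [11] treat risk aversion. For risk lovers, Hinnosaar [7] shows that profit can be unbounded even when the seller may not use mechanisms that resemble lotteries.

The closest result is that of Nikolova, Pountourakis and Yang [13]. Their bidders have our utility but commit to random payments up to an exogenous cap. They show that a randomized posted price is optimal for one buyer. For symmetric buyers, under further conditions, they show that a loser-pay auction is optimal. A bidder who can leave would refuse the large payments these mechanisms demand. Our solution needs no cap, and even for one buyer it is generally not a single offer.

One-sided payments combined with a right to quit appear in Gan [5], as does the reduction to the law of the total payment. His main results concern one buyer of known value who weights probabilities. Our problem is also related to using random timing to retain an impatient agent [10, 15], with money spent in the role of time. The known-value case is close to ideas in that literature. What we add is the solution with private values and competing bidders.

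Full or nearly full surplus extraction is known under correlated values [4] and for non-expected-utility buyers [1]. Theorem 5 uses neither feature. It concerns revenue only, and bidders keep substantial rents.

## 4 Properties of Optimal Mechanisms

### 4.1 The utility of a bidder who may stop

A *plan* is a joint law of $(T,W)$. Write $R=\mathbb ET$, $X=\mathbb EW$, $\beta_v=1-e^{-v}$, and
$$m(\tau)=1-\mathbb Ee^{-(T\wedge\tau)},\qquad y(\tau)=m(\tau)+\mathbb E[We^{-T};\,T\le\tau].$$
Suppose type $v$ follows the plan, but leaves empty-handed after paying $\tau$ if $T>\tau$. Her expected utility is
$$e^v\big(\beta_v\,y(\tau)-m(\tau)\big).\tag{1}$$
The *level* of the plan is
$$y(\infty)=1-\mathbb E[(1-W)e^{-T}].$$
It is at least $X$, with equality exactly when the bidder pays nothing upon losing.

A menu $(P_v)_{v\in\Theta}$ of plans is *incentive compatible* (IC) if each $v\in\Theta$ maximizes (1), over all plans in the menu and all $\tau\in[0,\infty]$, by choosing $P_v$ and $\tau=\infty$. Taking $\tau=0$ shows that her utility is then nonnegative. By independence and Assumption 1, every equilibrium gives each bidder an IC menu.

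### 4.2 Equilibrium analysis

A *schedule* is a nondecreasing function $x:[0,\infty)\to[0,1]$. With $\inf\emptyset=\infty$, it defines
$$r(\xi)=\inf\{v:x(v)\ge\xi\},\qquad b(\xi)=1-e^{-r(\xi)},\qquad M(\xi)=\int_0^\xi b .$$
Fix a type $v$, put $h=x(v)$, and choose a *cut* $\sigma\in[0,h]$. When $h=1$ we always take $\sigma=0$. Let
$$D(\xi)=\begin{cases}1-\xi,&\xi<\sigma,\\ h-\xi,&\xi\ge\sigma,\end{cases}\qquad G(\xi)=\exp\int_0^\xi\frac bD .$$

The **two-phase plan** moves the bidder through positions $\xi$ from $0$ toward $h$.

1. Reaching position $\xi$ costs $\log G(\xi)$ in total.
2. She wins with hazard $(1-b)/D$ per unit of position. This is $1/u(r(\xi))$ per unit of money, so her odds weakly worsen as she spends.
3. If she reaches $\sigma$, she is eliminated with probability $(1-h)/(1-\sigma)$. Otherwise she continues until she wins.

On each side of the cut, $(DG)'=-(1-b)G$. Hence $DG$ is the probability that she is still playing. Since $b\le\beta_v<1$ on $[0,h]$ and $D\ge h-\xi$,
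$$G(\xi)\le(1-\xi/h)^{-\beta_v}\qquad(\xi<h),\tag{2}$$
so the plan ends almost surely. Its expected payment and winning probability are
$$R_\sigma=\int_0^hbG,\qquad X_\sigma=\int_0^h(1-b)G=1-(1-h)G(\sigma).\tag{3}$$
A loser pays exactly $\log G(\sigma)$. With cut $0$, only a winner pays.

Call $(x,X)$ *admissible for $v$* if $X=X_\sigma$ for some cut. Let $\Phi(x,v,X)=R_\sigma$ for the smallest such cut.

**Theorem 1.**

I. *For any schedule and any choice of cuts, the two-phase plans of the types $v\ge0$ form an IC menu. The plan of type $v$ has level $x(v)$.*

II. *For every IC menu $(P_v)_{v\in\Theta}$ there is a schedule $x$ with the following properties for all $v\in\Theta$. The plan $P_v$ has level $x(v)$, the pair $(x,X(v))$ is admissible for $v$, and*
$$R(v)\le\Phi(x,v,X(v))\le u(v)X(v).$$

III. *For each $v$, the admissible pairs form a convex set. On it, $\Phi$ is jointly concave in $(x,X)$ and nondecreasing in $X$.*

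In particular, a seller who knew all values could earn at most $u(\max_iv_i)$. She attains this by offering the highest bidder the constant hazard $1/u(\max_iv_i)$.

### 4.3 Revenue analysis

An *allocation rule* is a measurable map $q$ from value profiles to vectors with $q_i\ge0$ and $\sum_iq_i\le1$. Put $X_i(v_i)=\mathbb E[q_i\mid v_i]$. Suppose that $(x_i,X_i(v_i))$ is admissible for almost every $v_i$. The corresponding **two-phase auction** runs as follows.

1. Bidders report values for which admissibility holds.
2. The seller secretly draws $(W_1,\dots,W_n)$ according to $q$.
3. She secretly draws each $T_i$ from the two-phase plan of $i$'s report, conditional on $W_i$.
4. Each bidder pays into a private meter, and learns $W_i$ when the meter reaches $T_i$. A bidder who leaves earlier gets nothing.

**Theorem 2.** *Suppose $\mathbb Ee^{v_i}<\infty$ for all $i$. Then*
$$\mathrm{OPT}=\max\ \sum_{i=1}^n\mathbb E\,\Phi\big(x_i,v_i,X_i(v_i)\big),\tag{4}$$
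*where the maximum is over schedules and allocation rules that are admissible for almost every type. The program is concave and its maximum is attained. In the two-phase auction of a maximizer, reporting truthfully and never leaving is an equilibrium with revenue $\mathrm{OPT}$.*

**Corollary 1.** *Let $Z$ be exponential with mean one. With cut $0$, type $v$ pays on average*
$$R_0(v)=\int_0^ve^w\exp\Big(\mathbb E\log\big[x(v)-x(w\wedge Z)\big]\Big)\,dw.\tag{5}$$
*For one bidder with $\mathbb Ee^v<\infty$, we have $\mathrm{OPT}=\max_x\mathbb ER_0(v)$.*

In the original money units, $e^w$ becomes $e^{aw}$ and $Z$ has mean $1/a$. Setting $a=0$ and $Z=\infty$ gives Myerson's payment $\int_0^v[x(v)-x(w)]\,dw$.

For example, let one bidder have $e^v=2$ or $3$ with equal probability. The best constant hazard earns $1$. Levels $x_1$ and $1$ for the two types earn $\frac12(x_1+1+\sqrt{1-x_1})$. The optimum is $9/8$, at $x_1=3/4$.

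Now let $\mathrm{OPT}_c$ be the optimal revenue when every payment is a bid fee of exactly $c>0$.

**Theorem 3.**

I. *We have $\mathrm{OPT}_c\le\frac{c}{u(c)}\mathbb E\,u(\max_iv_i)$. If $n\ge2$ and all bidders have the known value $v>c$, the auction of [8, 9] with re-entry and zero sale price attains this bound.*

II. *If $\mathbb Ee^{v_i}<\infty$ for all $i$, then $\mathrm{OPT}_c\to\mathrm{OPT}$ as $c\to0$.*

### 4.4 With vs. without payments by losers

Fix a two-phase plan with $h>0$ and a number $\lambda\ge0$. Define $p$ on $[0,h)$ by
$$D(\xi)G(\xi)\,p(\xi)=\int_\xi^hbG+\lambda(1-h)G(\sigma)\mathbf 1[\xi<\sigma],\tag{6}$$
and set $p(h)=u(r(h))$. Let $\pi$ denote $p$ for cut $0$. For any cut, $p=\pi$ on $[\sigma,h]$, and there $\pi(\xi)$ is the expected remaining payment of a bidder still playing at $\xi$.

We say that $\sigma$ *matches* $\lambda$ in any of three cases:

- $\pi(\sigma)=\lambda$;
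- $\sigma=0$ and $\lambda\le\pi(0)$;
- $\sigma=h$ and $\lambda\ge\pi(h)$.

For finite supports we suppress the bidder's index. Her values are $v_1<\dots<v_K$, with probabilities $f_k>0$. Put $v_0=x_0=0$ and $\Delta_j=e^{-v_j}-e^{-v_{j+1}}$. The *step schedule* with levels $x_k$ equals $x_k$ on $[v_k,v_{k+1})$, where $v_{K+1}=\infty$.

**Theorem 4.** *Suppose every $F_i$ has finite support in $(0,\infty)$. Take any optimal mechanism and equilibrium, with levels $x_k$ and winning probabilities $X_k$. There is an optimal two-phase auction with step schedules that has the same levels and allocation rule. Let $\sigma_k$ be its cuts.*

I. *(No pooling.) If $k<K$ and $x_k>0$, then $x_k<x_{k+1}$.*

II. *(Virtual values.) Each type of each bidder has a number $\lambda_k\ge0$ such that the object goes to a bidder with the largest number whenever that number is positive. If $0<x_k<1$, then $\sigma_k$ matches $\lambda_k$ and*
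$$G_k(\sigma_k)\,\lambda_k=\sum_{j=0}^{k-1}\Delta_jH_k(x_j\vee\sigma_k)-\frac{\Delta_k}{f_k}\sum_{l>k}f_lH_l(x_k).\tag{7}$$
*Here $H_l=G_l(1+p_l)$ is computed from the plan of type $l$ and from $\lambda_l$.*

III. *(Losers pay.) If $x_{K-1}>0$ and $X_K<1$, then with positive probability the top type loses and pays a positive amount.*

IV. *(Converse.) Consider a two-phase auction with step schedules in which every bidder has $0<x_1<\dots<x_K<1$ and $\sigma_k<x_k$ for all $k$. If numbers as in II exist, the auction is optimal.*

Replacing $G$ and $H$ by $1$, and $\Delta_j$ by $v_{j+1}-v_j$, turns (7) into Myerson's discrete virtual value. The matching rule says that losers are kept in the game until a survivor's expected remaining payment reaches her virtual value.

**Corollary 2.** *Let $n\ge2$ bidders have the same distribution, with finite support in $(0,\infty)$. Suppose selling only to the top type is not optimal, that is, $\mathrm{OPT}>u(v_K)\Pr(\text{some bidder has value }v_K)$. Then in every optimal mechanism some loser pays with positive probability.*

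With known values, charging only the winner is optimal. In this setting it is therefore private information that makes the all-pay feature necessary.

### 4.5 With vs. without knowledge of the values

Fix $\underline v>0$ and consider the following prior-free auction. Given the other reports, bidder $i$ faces the schedule that equals $1-e^{-w}$ at reports $w\ge\underline v$ that would make her the highest bidder, and $0$ at all other reports. Ties are broken by index, and all cuts are $0$.

**Theorem 5.**

I. *In this auction, reporting truthfully and never leaving is a best response whatever the other values are, so it is an ex post equilibrium. At every profile with $v=\max_iv_i\ge\underline v$, expected revenue is at least*
$$u(v)\cdot\max\Big\{\frac{1-e^{-v}}{2e},\ 1-(\underline v+3)e^{-\underline v}\Big\}.$$

II. *Let $\underline v\ge1$. Suppose a mechanism has an ex post equilibrium on $[0,\infty)^n$ that earns at least $\kappa\,u(\max_iv_i)$ whenever $\max_iv_i\ge\underline v$. Then*
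$$\kappa\le\exp\big(-(\underline v-\log\underline v)e^{-\underline v}\big).$$

*Hence the best such guarantee is $1-(1+o(1))\,\underline v\,e^{-\underline v}$ as $\underline v\to\infty$.*

Part I and Theorem 1 show that $\mathrm{OPT}$ is finite if and only if every $\mathbb Ee^{v_i}$ is finite.

They also show that constant odds can lose an unbounded factor. Let one bidder have $u(v)\in[1,\bar z]$, with $\Pr(u(v)\ge z)=1/z$ on that interval. A constant hazard $1/z$ earns at most $z\Pr(u(v)\ge z)\le1$, whereas $\mathrm{OPT}\ge(1+\log\bar z)/(4e)$.

## 5 Conclusion

Under constant absolute risk love and a finite exponential moment, one-way payments and the right to leave make the seller's problem well posed. A pay-to-bid auction with worsening odds and one elimination draw solves it. The right to leave caps revenue, but when values are large, keeping them private lowers revenue very little.

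The analysis relies on exponential utility with a known coefficient and on the seller's commitment to hidden draws. We do not treat other convex utilities or find the exact private-value optimum for a fixed positive fee.

## References

[1] D. S. Ahn, M. Zhang and M. Zhang. *Mechanism design beyond expected utility: dynamic (in)consistency and full surplus extraction.* arXiv:2612.38125, 2026.

[2] N. Augenblick. *The sunk-cost fallacy in penny auctions.* Review of Economic Studies, vol. 83, 2016.

[3] J. Byers, M. Mitzenmacher and G. Zervas. *Information asymmetries in pay-per-bid auctions: how Swoopo makes bank.* arXiv:1001.0592, 2010.

[4] J. Crémer and R. McLean. *Full extraction of the surplus in Bayesian and dominant strategy auctions.* Econometrica, vol. 56, 1988.

[5] T. Gan. *Gacha game: when prospect theory meets optimal pricing.* arXiv:2208.03602, 2022.

[6] T. Hinnosaar. *Penny auctions.* International Journal of Industrial Organization, vol. 48, 2016.

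[7] T. Hinnosaar. *On the impossibility of protecting risk-takers.* Economic Journal, vol. 128, 2018.

[8] A. Kakhbod. *Resource allocation with costly participation.* arXiv:1108.2018.

[9] A. Kakhbod. *Pay-to-bid auctions: to bid or not to bid.* Operations Research Letters, vol. 41, 2013.

[10] C. Liu. *Motivating effort with information about future rewards.* arXiv:2110.05643, 2021.

[11] E. Maskin and J. Riley. *Optimal auctions with risk averse buyers.* Econometrica, vol. 52, 1984.

[12] R. Myerson. *Optimal auction design.* Mathematics of Operations Research, vol. 6, 1981.

[13] E. Nikolova, E. Pountourakis and G. Yang. *Optimal mechanism design with risk-loving agents.* arXiv:1810.02758, 2018.

[14] B. C. Platt, J. Price and H. Tappen. *The role of risk preferences in pay-to-bid auctions.* Management Science, vol. 59, 2013.

[15] M. Saeedi, Y. Shen and A. Shourideh. *Getting the agent to wait.* arXiv:2407.19127, 2024.

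## Appendix

*Notation and basic identities.* Fix a two-phase plan with $h>0$ and a number $\lambda\ge0$.

The winning position has density $(1-b)G$, and $b=u(r)(1-b)$. Score the bidder $u(r(\eta))$ if she wins at position $\eta$, and $\lambda$ if she is eliminated. Then (6) says that $p(\xi)$ is her expected score given that she is still playing at $\xi$.

It follows that $p$ is bounded and nonnegative. Also $\pi$ is continuous and nondecreasing, with $\pi\ge u(r)$. If $\sigma$ matches $\lambda$, then $p$ is continuous on $[0,h)$ and
$$p\le\lambda\ \text{ on }[0,\sigma),\qquad p\ge\lambda\ \text{ on }[\sigma,h).\tag{8}$$
The first inequality holds because wins before the cut score at most $\pi(\sigma)\le\lambda$, while the expected score on reaching the cut is $\lambda$.

Put $\Psi=Dp-\lambda(1-h)\mathbf 1[\xi<\sigma]$. By (6),
$$G\Psi=\int_\xi^hbG+\lambda(1-h)\big(G(\sigma)-G(\xi)\big)\mathbf 1[\xi<\sigma].$$
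So $\Psi$ is continuous and tends to $0$ at $h$, where we set $\Psi(h)=0$. Differentiating with $G'=bG/D$ gives
$$\Psi(\xi)=\int_\xi^hb(1+p),\qquad \Psi(0)=R_\sigma+\lambda(h-X_\sigma).\tag{9}$$

For cut $0$, (9) gives $[(h-\xi)\pi]'=-b(1+\pi)$. For $h<1$, use this to differentiate $R_\sigma=\int_0^\sigma bG+(h-\sigma)G(\sigma)\pi(\sigma)$. We obtain, almost everywhere,
$$\frac{dX_\sigma}{d\sigma}=-\frac{(1-h)b(\sigma)G(\sigma)}{1-\sigma},\qquad \frac{dR_\sigma}{d\sigma}=\pi(\sigma)\frac{dX_\sigma}{d\sigma}.\tag{10}$$

### Proof of Theorem 1

**Proof of I.** Take a two-phase plan and a stop-loss $\tau$. Let $\eta=\sup\{\xi\le h:\log G(\xi)\le\tau\}$. Substituting $t=\log G(\xi)$,
$$m(\tau)=\int_0^\tau e^{-t}\Pr(T>t)\,dt=\int_0^\eta b,\qquad \mathbb E[We^{-T};T\le\tau]=\int_0^\eta(1-b).$$
Thus $(y(\tau),m(\tau))=(\eta,M(\eta))$, with $\eta=h$ when $\tau=\infty$.

Now $b\le\beta_v$ below $x(v)$ and $b\ge\beta_v$ above it. Hence $\eta=x(v)$ maximizes $\beta_v\eta-M(\eta)$, and (1) gives the claim.

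**Proof of II.**

*Step 1: the schedule.* For $\beta\in[0,1)$ let
$$U(\beta)=\sup_{v\in\Theta,\ \tau}\big(\beta y_v(\tau)-m_v(\tau)\big).$$
This function is convex, has slopes in $[0,1]$, and satisfies $U(0)=0$. By IC, for $v\in\Theta$ the supremum at $\beta_v$ is attained by $(v,\infty)$. So the level $y_v(\infty)$ is a subgradient there.

Let $x(v)$ be this level for $v\in\Theta$, and the right derivative of $U$ at $\beta_v$ otherwise. Then $x$ is a schedule. Integrating the subgradient and using Fubini's theorem,
$$U(\beta)=\int_0^1(\beta-b(\xi))^+\,d\xi .$$
Evaluate this at $\beta=\beta_v$ and at $\beta=b(y_v(\tau))$. With $h=x(v)$, we get
$$m_v(\infty)=M(h),\qquad m_v(\tau)\ge M(y_v(\tau))\quad\text{for all }\tau.\tag{11}$$

*Step 2: a bound for each plan.* Fix $v\in\Theta$ and drop the subscript. If $h=0$, then $T=W=0$ and the claim is immediate. Let $h>0$, and put
$$S(t)=\Pr(T>t),\qquad \ell(t)=\mathbb E[(1-W)e^{-T};T>t],$$
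$$\zeta(t)=\max\{\xi\le h:M(\xi)\le m(t)\}.$$
Then $0\le\ell\le1-h$. By (11), $M(\zeta(t))=m(t)$ and $y(t)\le\zeta(t)$. The definition of $y$ gives
$$e^{-t}S(t)=h-y(t)+\ell(t)\ \ge\ h-\zeta(t)+\ell(t).\tag{12}$$

Take any cut $\sigma$ and any $\lambda\ge0$ that it matches, with the associated $p$ and $\Psi$. By (9) and the change of variables $M(\zeta(s))=m(s)$,
$$\Psi(\zeta(t))=\Psi(0)-\int_0^t\big(1+p(\zeta(s))\big)e^{-s}S(s)\,ds .$$
Therefore, for almost every $t$ with $\zeta(t)<h$,
$$\begin{aligned}
\frac d{dt}\big[e^t\Psi(\zeta)\big]+S
&=e^t\big[\Psi(\zeta)-p(\zeta)e^{-t}S\big]\\
&\le e^t\big[(p(\zeta)-\lambda)(1-h)\mathbf 1[\zeta<\sigma]-p(\zeta)\ell\big]\\
&\le-\lambda e^t\ell .
\end{aligned}$$
The first inequality uses (12). The second uses (8) and $0\le\ell\le1-h$. Once $\zeta(t)=h$, we have $m(t)=m(\infty)$, so $S=\ell=\Psi(\zeta)=0$ and the final inequality still holds.

Integrating and using $\Psi\ge0$,
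$$R+\lambda\int_0^\infty e^t\ell(t)\,dt\le\Psi(0).$$
The choice $\sigma=\lambda=0$ shows that $R<\infty$, so $T<\infty$ almost surely. Then
$$\int_0^\infty e^t\ell\,dt=\mathbb E[(1-W)(1-e^{-T})]=h-X .$$
By (9), for every matching pair $(\sigma,\lambda)$,
$$R-\lambda X\le R_\sigma-\lambda X_\sigma.\tag{13}$$

*Step 3: choosing the cut.* If $h=1$, then $T<\infty$ forces $X=1$, and (13) with $\lambda=0$ gives $R\le\Phi$.

If $h<1$, take $\sigma=h$ and let $\lambda\to\infty$ in (13). This gives $X\ge X_h$. Also $X\le h=X_0$. By continuity there is a smallest cut $\sigma$ with $X_\sigma=X$. Now (13) with $\lambda=\pi(\sigma)$ gives $R\le R_\sigma=\Phi$.

Finally, $b\le u(v)(1-b)$ on $[0,h]$, so (3) gives $\Phi\le u(v)X$.

**Proof of III.** Take two admissible pairs for $v$ and form their menus on $[0,\infty)$, with cut $0$ for all other types. Mix the two menus with fixed weights.

The quantities $y,m,X,R$ are linear in the plan. So the mixture is IC, and its levels form the mixture of the two schedules. Applying II to it gives convexity and concavity. Monotonicity follows from (10). ∎

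### Proof of Theorem 2

Theorem 1(II) bounds the revenue of every equilibrium by the supremum in (4).

Conversely, suppose the other bidders report truthfully in a two-phase auction. A bidder's report then gives her exactly the corresponding two-phase plan. She sees nothing until her meter stops, so her only choices are a report and a stop-loss. By Theorem 1(I), truthful play is an equilibrium. Its revenue is the objective in (4), which is concave by Theorem 1(III).

It remains to show that the supremum is attained. Take a maximizing sequence. By Helly's theorem we may assume that the schedules converge pointwise. The allocation rules are bounded in $L^2$. By weak compactness and Mazur's lemma, convex combinations of their tails converge in $L^2$ to an allocation rule. By concavity, the same combinations form a maximizing sequence, and they have the same limit schedules. Along a subsequence, the interim winning probabilities converge almost everywhere.

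Fix a bidder and a type $v$ at which all terms are admissible and converge. Write $x^j\to x$, $X^j\to X$ and $h^j=x^j(v)\to h$. If $h=0$, the winning probabilities and payments tend to zero.

If $h>0$, consider any subsequence along which the cuts converge. Substitute $\xi=sh^j$ in the integrals (3). We have $b^j(sh^j)\to b(sh)$ for almost every $s\in(0,1)$, and $h^j/D^j(sh^j)\le1/(1-s)$. Hence $G^j(sh^j)\to G(sh)$. By (2) and dominated convergence, both integrals converge to those of a two-phase plan for $x$. (If $h=1$, the limit integrals do not depend on the cut.)

So $(x,X)$ is admissible and $\limsup_j\Phi(x^j,v,X^j)\le\Phi(x,v,X)$. Since $\Phi\le u(v)$ and $u(v)$ is integrable, the reverse Fatou lemma shows that the limit is optimal. ∎

### Proof of Corollary 1

For $\xi\le h$ we have $u(r(\xi))=\int_0^ve^w\mathbf 1[x(w)<\xi]\,dw$. Hence
$$R_0=\int_0^hu(r)(1-b)G=\int_0^ve^w\,(DG)(x(w))\,dw,$$
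where $(DG)(h)=0$. Also $1-b(\xi)=\Pr(x(Z)\ge\xi)$. For $\eta<h$, therefore,
$$\log(DG)(\eta)=\log h-\int_0^\eta\frac{\Pr(x(Z)\ge\xi)}{h-\xi}\,d\xi=\mathbb E\log\big(h-\eta\wedge x(Z)\big).$$
Putting $\eta=x(w)$ gives (5); if $x(w)=h$, both integrands vanish.

With one bidder every winning probability is feasible. So cut $0$ is optimal by Theorem 1(III). ∎

### Proof of Theorem 3

**Proof of I.** Write $T=cN$. The stop-loss $jc$ is unprofitable, so
$$u(v)\,\mathbb E[We^{-(N-j)c};N>j]\ \ge\ \mathbb E[1-e^{-(N-j)c};N>j].$$
Sum these inequalities with weights $w_0=1$ and $w_j=1-e^{-c}$ for $j\ge1$. For $1\le N<\infty$,
$$\sum_{j<N}w_je^{-(N-j)c}=e^{-c},\qquad \sum_{j<N}w_j=e^{-c}+N(1-e^{-c}).$$
Thus $\mathbb EN\le u(v)X/u(c)$. Summing over bidders gives the bound.

The auction of [8, 9] with zero sale price satisfies Assumption 1. With re-entry, its symmetric equilibrium earns $c\,u(v)/u(c)$ [8, Theorems 1 and 4].

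**Proof of II.** Start from an optimal two-phase auction.

*Step 1: shift the values.* For each bidder put $x^c(w)=x(w+c)$. Assign a report $v\ge c$ the plan of type $v-c$ under $x^c$, with the original cut. Assign a report $v<c$ the null plan $T=W=0$.

Here $r^c=(r-c)^+$. So $G^c\le G$ and $1-b^c\le e^c(1-b)$, which give $X^c\le e^cX$. Run the assigned plan with probability $e^{-c}$ and the null plan otherwise. The resulting winning probabilities can be obtained from the original allocation rule by sometimes withholding the object. The menu is IC for the shifted types $v-c\ge0$.

*Step 2: collect in fees.* Let $N(\cdot)$ be an independent Poisson process with rate $\rho=1/(1-e^{-c})$ and arrival times $\tau_j$. Given $(T,W)$, announce the bidder's outcome after $N(T)+W$ fees.

A bidder willing to pay at most $j\ge1$ fees wins exactly when $A:=W\mathbf 1[T<\tau_j]$ equals $1$. She pays $N(T\wedge\tau_j)+A$ fees.

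Changing the rate to $\rho-1=\rho e^{-c}$ has likelihood ratio $e^{t-cN(t)}$ on $[0,t]$. Let $\mathbb E'$ denote expectation under the new rate. Conditioning on $T$ and using the bounded stopping time $T\wedge\tau_j$,
$$\mathbb E\,e^{(v-c)A-cN(T\wedge\tau_j)}=\mathbb E'\,e^{(v-c)A-T\wedge\tau_j}.$$
So her utility equals that of type $v-c$ in the plan of Step 1 with the independent stop-loss $\tau_j$. The case $j=\infty$ corresponds to never stopping, and $j=0$ yields zero. Truthful play is therefore optimal for $v\ge c$. A type $v<c$ cannot obtain more than zero, so it is optimal for her too.

Since $c\rho\ge1$, a type $v\ge c$ pays at least $e^{-c}R^c(v)$ on average. As $c\downarrow0$ we have $b^c\uparrow b$, and so $R^c\uparrow R$. Monotone convergence and $\mathrm{OPT}_c\le\mathrm{OPT}$ finish the proof. ∎

### Proof of Theorem 4

*Step schedules.* By (3), raising $b$ at a fixed level and cut weakly raises $R$ and weakly lowers $X$. The rise in $R$ is strict if $b$ rises on a subset of $(0,h)$ of positive measure.

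Apply Theorem 1(II) to the given optimum. The step schedule with the same levels has a weakly larger $b$, and lower winning probabilities are always feasible. Optimality therefore forces the two functions $b$ to agree almost everywhere on $(0,x_K)$. So we may take $b=\beta_{v_j}$ on $(x_{j-1},x_j]$.

*Multipliers.* Restrict (4) to step schedules, and write feasibility as $X_k\le\mathbb E[q_i\mid v_k]$. This is a finite-dimensional concave program. The point $x=X=0$, $q_i=1/n$ satisfies these inequalities strictly. So there are multipliers $f_k\lambda_k\ge0$ for which the given optimum maximizes the Lagrangian. This has two consequences.

First, $q$ maximizes the expected multiplier of the winner. This is the allocation claim in II. For two types of one bidder, it implies
$$\lambda_j<\lambda_k\ \Longrightarrow\ X_j\le X_k.\tag{14}$$

Second, each bidder's levels and cuts maximize $L=\sum_kf_k(R_k-\lambda_kX_k)$. Let $J_k(x)$ be the maximum of $R_k-\lambda_kX_k$ over cuts. It is bounded, and it is concave by Theorem 1(III). When $0<x_k<1$, (10) and $b>0$ show that the maximizing cuts are exactly those matching $\lambda_k$.

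**Proof of I.** Suppose $x_{j-1}<x_j=\dots=x_l=h$ is a maximal pool with $l>j$. For its types, $\pi=u(v_j)$ on $[x_{j-1},h]$.

*Case 1: some $k$ with $j<k\le l$ has a maximizing cut $\sigma<h$.* This includes the case $h=1$. Put $x^\varepsilon_g=(1-\varepsilon)x_g+\varepsilon g/K$ for all $g$. By concavity, each $J_g$ falls by at most $O(\varepsilon)$.

For type $k$, keep the cut $\sigma$ and fix $\eta\in(\sigma\vee x_{j-1},h)$. On $[0,\eta]$ the function $D$ stays bounded away from zero. Hence $X_k$, the expected payment up to $\eta$, and the positive probability of reaching $\eta$ all change by $O(\varepsilon)$.

Before the change, a bidder at $\eta$ paid a further $u(v_j)$ on average. After the change, she passes $x_j^\varepsilon$ with probability
$$\Big(\frac{x_k^\varepsilon-x_j^\varepsilon}{x_k^\varepsilon-\eta}\Big)^{e^{-v_j}}\ge(\varepsilon/K)^{e^{-v_j}}.$$
Her expected further payment thus rises by at least this probability times $u(v_{j+1})-u(v_j)$. Since $e^{-v_j}<1$, the gain exceeds all the $O(\varepsilon)$ losses for small $\varepsilon$. This contradicts optimality.

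*Case 2: otherwise.* Then $h<1$, and every $k$ with $j<k\le l$ has $\sigma_k=h$ and $\lambda_k>u(v_j)$. If $\lambda_j<u(v_j)$, then $\sigma_j<h$ and $X_j>X_l$, contrary to (14). So $\lambda_j\ge u(v_j)$, and cut $h$ is maximizing for type $j$ as well.

With cut $h$,
$$R-\lambda X=\int_0^h(u(r)-\lambda)(1-b)G,$$
and the integrand does not depend on $h$. Lower the levels and cuts of the pool to $x_{j-1}$. This deletes the integral over $(x_{j-1},h)$, which is nonpositive for type $j$ and negative for the rest of the pool. Lower types are unaffected. For higher types $b$ rises, which raises $R-\lambda X$. So $L$ increases, again a contradiction.

**Proof of II.** Only (7) remains. Let $0<x_k<1$.

Suppose first that $\sigma_k=x_k$, so that $\lambda_k\ge u(v_k)$. Lowering this level and cut to $x_{k-1}$, as in Case 2, increases $L$ unless $k=K$ and $\lambda_K=u(v_K)$. In that case both sides of (7) equal $G_K(x_K)u(v_K)$.

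Now let $\sigma_k<x_k$. By I, the level $x_k$ can move in both directions. We differentiate $L$ with all cuts fixed.

Consider first a plan in which $b$ is replaced by $\tilde b$, with the same level and cut. Integrating $(\tilde G\Psi)'$ over $(0,h)$, and using (2) and (9), gives
$$(\tilde R-\lambda\tilde X)-(R-\lambda X)=\int_0^h(\tilde b-b)\,\tilde G\,(1+p).\tag{15}$$
Raising $x_k$ by $\delta$ lowers $b$ by $\Delta_k$ on $(x_k,x_k+\delta)$, and lowering $x_k$ has the opposite effect. So, for $l>k$,
$$\frac{\partial(R_l-\lambda_lX_l)}{\partial x_k}=-\Delta_kH_l(x_k).\tag{16}$$

For type $k$ itself, write $\sigma=\sigma_k$. By (3), $\partial X_k/\partial x_k=G_k(\sigma)$. Also
$$R_k=\int_0^\sigma bG_k+G_k(\sigma)V,\qquad V=(x_k-\sigma)\pi(\sigma),$$
and only $V$ depends on $x_k$.

The quantity $V$ is a smooth function of the lengths of the steps of $b$ in $(\sigma,x_k)$. Lengthening the last step is therefore equivalent to moving the left endpoint and all interior breakpoints to the left by the same amount. By (9), the endpoint contributes $b(\sigma+)(1+\pi(\sigma))$ to the derivative. By (15), each breakpoint $x_j$ contributes $\Delta_jH_k(x_j)/G_k(\sigma)$. Since $b(\sigma+)=\sum_{j:\,x_j\le\sigma}\Delta_j$,
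$$\frac{\partial R_k}{\partial x_k}=\sum_{j=0}^{k-1}\Delta_jH_k(x_j\vee\sigma).$$
The condition $\partial L/\partial x_k=0$ is now exactly (7).

**Proof of III.** The hypotheses give $0<x_K<1$. Suppose $\sigma_K=0$. Matching gives $\lambda_K\le\pi(0)=R_K/x_K$, while (7) gives $\lambda_K=\partial R_K/\partial x_K$.

By (5), $R_K$ is homogeneous of degree one in the levels. Euler's identity and (16) yield
$$x_K\frac{\partial R_K}{\partial x_K}=R_K+\sum_{j<K}x_j\Delta_jH_K(x_j)>R_K,$$
a contradiction.

So $\sigma_K>0$, and (3) gives $X_K<x_K$. The original mechanism has the same level and winning probability. Hence its top type sometimes pays and loses.

**Proof of IV.** Since the cuts match, the concave function $\sum_kf_kJ_k$ equals the fixed-cut function $L$ at the given interior point. Nearby it is at least $L$. By (7), all partial derivatives of $L$ vanish there. Hence every supergradient of $\sum_kf_kJ_k$ at that point is zero, and the point is a maximizer.

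The allocation rule maximizes the remaining part of the Lagrangian, and the feasibility constraints bind. The auction is therefore optimal. ∎

### Proof of Corollary 2

Suppose losers never pay in some optimal mechanism. Assign the bidders' roles by a uniformly random permutation. The result is optimal and symmetric, and losers still never pay.

By symmetry and $n\ge2$, we have $X_K<1$. Since $R_k\le u(v_k)X_k$, the hypothesis on $\mathrm{OPT}$ implies that some type below $K$ wins with positive probability. Hence $x_{K-1}>0$, which contradicts Theorem 4(III). ∎

### Proof of Theorem 5

**Proof of I.** At most one bidder has a positive level, so the auction is feasible. For any reports of the others, a bidder faces a menu as in Theorem 1(I). This gives the equilibrium claim.

For the highest bidder, $x(v)=\beta_v$ and $x(w)\le\beta_w\mathbf 1[w\ge\underline v]$. For $w<v$,
$$x(v)-x(w\wedge Z)\ \ge\ e^{-(w\wedge Z)}-e^{-v}\ \ge\ e^{-Z}(1-e^{w-v}).\tag{17}$$
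By (5),
$$R_0(v)\ge\frac1e\int_0^ve^w(1-e^{w-v})\,dw=\frac{\beta_vu(v)}{2e}.$$

For the second bound, note that the left side of (17) equals $\beta_v$ when $Z<\underline v$. Otherwise it is at least $\beta_ve^{-Z}(1-e^{w-v})$. Use $\mathbb E[Z;Z\ge\underline v]=(\underline v+1)e^{-\underline v}$ and $e^s\ge1+s$. The geometric mean in (5) is then at least
$$\beta_v\Big[1-e^{-\underline v}\big(\underline v+1-\log(1-e^{w-v})\big)\Big].$$
We have $-\int_0^ve^w\log(1-e^{w-v})\,dw\le e^v$ and $\beta_ve^v=u(v)$. Therefore
$$R_0(v)\ge u(v)\big[\beta_v-(\underline v+2)e^{-\underline v}\big]\ge u(v)\big[1-(\underline v+3)e^{-\underline v}\big].$$

**Proof of II.** Give all bidders but one the value $0$. By Theorem 1(II), they pay nothing. The remaining bidder faces an IC menu on $[0,\infty)$; let $x$ be its schedule. From
$$\kappa\,u(\underline v)\le R(\underline v)\le u(\underline v)\,x(\underline v)$$
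we get $x(\underline v)\ge\kappa$.

For $w\ge\underline v$, the geometric mean in (5) is then at most $(1-\kappa)^{e^{-\underline v}}$. By Theorem 1(II) and (III), for every $v\ge\underline v$,
$$\kappa\,u(v)\le R_0(v)\le u(\underline v)+(1-\kappa)^{e^{-\underline v}}u(v).$$
Letting $v\to\infty$ gives $\kappa\le(1-\kappa)^{e^{-\underline v}}$.

If $1-\kappa\le\underline v e^{-\underline v}$, this yields the stated bound. Otherwise $\kappa<1-\underline ve^{-\underline v}\le\exp(-\underline ve^{-\underline v})$, which implies the bound because $\underline v\ge1$. ∎
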